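# NON-STATIONARY BANDITS WITH KNAPSACKS: THE PRICE OF NOT KNOWING THE VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner in a drifting market pays for exploration out of a finite budget. When the budget $B$ is a constant fraction of the horizon $T$, recent work shows that it need not be told the total variation $V$. We show that this fails for smaller budgets. Take one resource, $m\ge2$ arms and $m\le B\le T/2$. Measure regret beyond the allocation gap $\Gamma_b$ as a fraction of the larger of $B$ and the fluid optimum. At its worst $V$, the best algorithm that is not told $V$ loses more than the minimax algorithm that is told $V$ by the factor
$$\widetilde\Theta\big(\min\{(B/m)^{1/8},\,(T/B)^{1/3}\}\big).$$
This factor peaks at $(T/m)^{1/11}$. The lower bound uses two worlds that both have $\Gamma_b=0$. In one the learner should spend its budget, and in the other it should save some for learning that comes later. A new algorithm attains the factor up to logarithms.

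## 1 INTRODUCTION

In Bandits with Knapsacks (BwK), pulls draw on a finite stock (Badanidiyuru et al., 2018). The stock is often far smaller than the number of rounds: a shop has few items and many visitors. Demand also drifts, and the total drift $V$ is seldom known.

Vector-MASTER (Anonymous, 2026) is not told $V$. With one resource and constant $b=B/T$, its regret is a tracking term $\widetilde O(\sqrt{mT}+m^{1/3}V^{1/3}T^{2/3})$ plus a gap $\Gamma_b$. The gap is what a planner gains by moving budget between rounds. That paper shows that knowing $V$ cannot remove it. So at constant $b$, knowing $V$ does not improve the worst-case rate.

A hard budget poses a second dilemma. Suppose that the last rounds may be valuable and may also change quickly. Following their changes will waste budget. A learner that knows $V$ knows how much to set aside. A learner that does not know $V$ must choose before it has seen any change, and savings that turn out to be unneeded are lost reward.

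*How much is it worth to be told $V$ when the budget is small?*

We give three results. All assume one resource and $m\le B\le T/2$. *Loss* means regret beyond $\Gamma_b$, divided by the larger of $B$ and the fluid optimum.

**A lower bound with no allocation gap.** Suppose that an algorithm has stationary loss $O(\sqrt{m/B})$, the optimal order. Then for every $V\ge1$, its regret is $\Omega(\min\{B,m^{1/3}V^{1/3}T^{2/3}\})$ on some instance with $\Gamma_b=0$ and fluid optimum at most $B$. So the drift term of Vector-MASTER's constant-$b$ bound cannot be improved at any budget where it is below $B$. We prove a general bound for every level of stationary loss.

**Knowing $V$ improves that term.** We find the minimax loss with known $V$, up to logarithms. On the instances above, the drift term falls to $(mVBT)^{1/3}$, which is smaller by a factor $b^{1/3}$.

**The exact price.** We give an algorithm that is not told $V$ and whose reserve can be tuned. It shows that the price of not knowing $V$ is $\min\{(B/m)^{1/8},b^{-1/3}\}$, up to logarithms.

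## 2 RELATED WORK

Table 1 lists the closest guarantees for one resource. In its last three rows, $\sigma=\sqrt{m/B}$ and $u=mV/(bB)$.

Table 1: Closest results, with logarithms omitted.

| Reference | Told $V$ | Regime | Result |
|---|---|---|---|
| Badanidiyuru et al. (2018) | ✓ | $V=0$ | regret $\sqrt{m\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{m/B}$ |
| Liu et al. (2022) | ✓ | constant $b$ | regret $\sqrt{mT}+(mV)^{1/3}T^{2/3}$, plus a deviation term |
| Anonymous (2026) | × | constant $b$ | regret $\sqrt{mT}+(mV)^{1/3}T^{2/3}+\Gamma_b$ |
| Theorem 2 | ✓ | $m\le B\le T/2$ | minimax loss $\min\{1,\sigma+u^{1/3}\}$ |
| Theorem 5 | × | $m\le B\le T/2$ | loss $r+\sigma+(u/\max\{r,b\})^{1/3}$, for a chosen $r$ |
| Theorem 1 | × | $m\le B\le T/2$ | price $\min\{\sigma^{-1/4},b^{-1/3}\}$ |

**Hard budgets under change.** Liu et al. (2022) and Anonymous (2026) also give bounds for small $b$. Those bounds scale with $T$ and with powers of $1/b$, rather than with the optimum. Slivkins et al. (2023) compete with the sum of per-round LP values, and Braverman et al. (2025; 2026) with strategies that stay near a spending schedule. The spend-or-save lower bounds in this line use a comparator that moves budget across time, as in Immorlica et al. (2019). Our comparator moves none.

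**The cost of adaptation.** Without a budget, an unknown $V$ costs only logarithms in the worst-case rate (Chen et al., 2019; Wei & Luo, 2021). Polynomial costs arise against finer targets: logarithmic stationary regret (Garivier & Moulines, 2011), or the rates for noise-free rewards (Zhang, 2026). Those arguments hide a change in a neglected arm. Our change is not hidden, and the learner may be told when it happens. The difficulty is that it has already spent its budget.

**Tools.** Our lower bounds reuse the phased construction of Besbes et al. (2014) and the information argument of Auer et al. (2002). Our base routine combines the optimistic LP of Agrawal & Devanur (2014) with an exponential price from online packing (Buchbinder & Naor, 2009). Random multi-scale probes come from Auer et al. (2019) and Wei & Luo (2021), and Anonymous (2026) runs them on one shared budget. The new parts are the saving argument and a reserve that is released in proportion to reward.

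## 3 PROBLEM SETTING

We use the model of Anonymous (2026) with one resource. There are $m\ge2$ real arms and a null arm that earns and consumes nothing. The budget is $B=bT$, with $m\le B\le T/2$. Rewards and consumptions lie in $[0,1]$ and are independent across rounds. Their laws are fixed in advance, with mean vectors $\mu_t$ and $C_t$.

In round $t$ the learner pulls $i_t$ and sees only its reward $R_t$ and consumption $Z_t$. Play ends when total consumption exceeds $B$, and the crossing pull earns nothing. $\mathrm{OPT}$ is the best expected reward of a policy that knows all the laws. $\mathrm{Reg}_T$ is $\mathrm{OPT}$ minus the learner's expected reward.

The variation of an interval $I$ is
$$V(I)=\sum_{t,t+1\in I}\big(\|\mu_{t+1}-\mu_t\|_\infty+\|C_{t+1}-C_t\|_\infty\big).$$
Let $\mathcal E(V)$ be the environments with $V([1,T])\le V$. With $x$ and $x_t$ ranging over distributions on arms, put
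$$\phi_t(a)=\max\{\mu_t^\top x:C_t^\top x\le a\},\qquad \mathrm{LP}=\max\Big\{\sum_t\mu_t^\top x_t:\sum_tC_t^\top x_t\le B\Big\}.$$
Write $\Phi=\sum_t\phi_t(b)$. The allocation gap is $\Gamma_b=\mathrm{LP}-\Phi\ge0$. The *loss* of an algorithm on an environment is
$$\mathcal L=\frac{\mathrm{Reg}_T-\Gamma_b}{M},\qquad M=\max\{B,\mathrm{LP}\}.$$
This is the usual scale of stationary BwK: the bound of Badanidiyuru et al. (2018) gives $\mathcal L=\widetilde O(\sqrt{m/B})$. For constant $b$ we have $M=\Theta(T)$.

Any policy consumes at most $B+1$. Mixing its expected actions with the null arm gives $\mathrm{OPT}\le(1+1/B)\mathrm{LP}$. Hence
$$\mathcal L\le\frac{\Phi-\mathbb E[\text{reward}]}{M}+\frac1B\le2.\tag{1}$$

Throughout,
$$\sigma=\sqrt{m/B},\qquad u=\frac{mV}{bB}.$$
The notations $\widetilde O$ and $\widetilde\Theta$ hide only powers of $\log T$. The constant $c>0$ is universal, and $\lesssim$ hides a universal constant.

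**Example 1 (Saving for later learning).** In the world $E_0$, every real arm always earns exactly $b/2$ and consumes exactly $b$. A second world agrees with $E_0$ until the last $n$ rounds. Every real arm then earns $B/(2n)$. One arm costs slightly less than $b$ on average, the others cost slightly more, and the cheap arm keeps changing.

A planner that knows the means takes the largest reward in every round at cost at most $b$. So $\Gamma_b=0$ in both worlds. A learner cannot keep finding the cheap arm. Unless it has saved, it runs out of budget during the valuable rounds.

## 4 RESERVE-AND-PROBE

The algorithm has one parameter $r\in[0,1/6]$. It sets aside about a fraction $r$ of the budget. When reward per unit of budget is high, it draws on this reserve and learns faster.

### 4.1 CALLS

A *call* with rate $a$ and accuracy $\eta$ is a routine that plays $N$ prescribed rounds. It consumes at most $aj$ in its first $j$ rounds. If the means barely move, it earns about $\phi_t(a)$ per round. It requires $\eta^2aN\ge L_2$, where $L_2=\widetilde O(m)$. Lemma 7 gives the construction.

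Let $\ell=C_0\log T$ for a large constant $C_0$. Let $K$ be the least power of two that is at least $2(\log_2T+2)$. Let $L$ be the least power of two that is at least $KL_2$. The base spending rate is $b_0=(1-\theta)b$, where $\theta=\widetilde O(r+L/B)$ is fixed in Lemma 11.

Time is divided into stages $k=0,1,\dots$. Stage $k$ uses $\gamma=r2^{-k}$, and it ends as soon as its reward reaches $2^kB$. We read $1/\gamma$ as $\infty$ when $r=0$. Each stage is a sequence of epochs.

### 4.2 CALIBRATION

An epoch begins by choosing a spending rate. For $h=L,2L,4L,\dots$, it runs a call on the next $h$ rounds with rate $\max\{b_0,L/h\}$ and accuracy $1$. The *score* of this run is
$$1+\frac{\text{reward}}{\text{rate}\times h}.$$
Calibration stops after the first run whose score is at least $1/\gamma$ or whose rate is $b_0$.

Let $h_0$ and $a$ be the length and rate of that run. Put
$$q=\min\{1/\gamma,\ \text{largest score}\},\qquad \hat\psi=qa.$$
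Then $L\le ah_0<2L$. Also, $a>b_0$ only if $q=1/\gamma$, in which case $a=\gamma\hat\psi$.

### 4.3 BLOCKS AND PROBES

The epoch then plays blocks of length $n=h_0,2h_0,4h_0,\dots$. For each scale $h\in\{L,2L,\dots,n\}$, define
$$e_h=\max\{\sqrt{h_0/h},\,h_0/h\},\qquad a_h=\max\{a,L/h\},\qquad \eta_h=\min\{1,e_h\}.$$
Also put $w=\sqrt{nh_0}$ and $W=\min\{w,h_0/(\gamma q)\}$.

There are at most $K/2$ scales. Each receives its own residue class of rounds modulo $K$. At scale $h$, cut the block into consecutive *cells* of length $h$. At the start of the block, mark each cell independently with probability
$$p_h=\begin{cases}\sqrt{h/n},&h\ge h_0,\\ \min\{\sqrt{h_0/n},\,h/W\},&h<h_0.\end{cases}$$

A marked cell runs a *probe*. This is a call with rate $a_h$ and accuracy $\eta_h$ on the $h/K$ rounds of the cell that lie in the scale's residue class. All rounds outside probes form the *main call*. It has scale $n$, rate $a$, accuracy $e_n$, and at least $n/2$ rounds. Every call has $(\text{accuracy})^2\times\text{rate}\times\text{rounds}\ge L/K\ge L_2$.

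### 4.4 THE TESTS

The epoch keeps a reference reward $g$, initially $0$. Write $Y_j$ for the reward in the first $j$ rounds of a call.

- **T1.** Raise an alarm if a call of scale $h$ with $N$ planned rounds ever has $|Y_j-jg|>10e_h\hat\psi N$.
- **T2.** When a block ends, set $g$ to the average reward of its main call. Raise an alarm unless $\hat\psi/3\le g+a\le6\hat\psi$.

**Algorithm 1: Reserve-and-Probe**

Input: $T$, $B$, $m$, $r$.

1. In each stage, repeat the following epoch. The end of the stage or of the horizon *cuts* the current epoch at once.
   - (a) Calibrate, and set $g=0$.
   - (b) For $n=h_0,2h_0,\dots$, play the null arm for $\lceil(K+\ell+1)W\rceil$ rounds, then play a block of length $n$.
   - (c) End the epoch as soon as an alarm is raised.
2. Safety rule: once total consumption exceeds $B-1$, play only the null arm.

## 5 MAIN RESULTS

All statements assume the setting of Section 3. Let $\mathcal L^*(V)=\inf_{\mathcal A}\sup_{E\in\mathcal E(V)}\mathcal L(\mathcal A,E)$, where the algorithm may depend on $V$. The *price of not knowing $V$* is
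$$\mathcal P=\inf_{\mathcal A}\ \sup_{V\ge0}\ \sup_{E\in\mathcal E(V)}\frac{\mathcal L(\mathcal A,E)}{\mathcal L^*(V)},$$
where the algorithm may depend only on $T$, $B$ and $m$.

**Theorem 1 (Price of not knowing the variation).**
$$\mathcal P=\widetilde\Theta\big(\min\{(B/m)^{1/8},\ (T/B)^{1/3}\}\big).$$

The two branches meet at $B=m^{3/11}T^{8/11}$, where both equal $(T/m)^{1/11}$. Above this budget, the best choice is to keep essentially no reserve. Below it, the best choice is to give up a fraction of order $(m/B)^{3/8}$, even though nothing may ever change.

**Theorem 2 (Known variation).** *For every $V\ge0$,*
$$c\min\{1,\sigma+u^{1/3}\}\le\mathcal L^*(V)\le\widetilde O\big(\min\{1,\sigma+u^{1/3}\}\big).$$
*The lower bound holds on environments with $\Gamma_b=0$ and $M=B$.*

**Theorem 3 (Regret lower bound).** *Let $r\ge\sigma$, and suppose that an algorithm has loss at most $r$ on the world $E_0$ of Example 1. For every $V\ge0$, there is an environment in $\mathcal E(V)$ with $\Gamma_b=0$ and $M=B$ on which*
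$$\mathcal L\ge c\min\Big\{1,\ \sqrt{u/r},\ (vu/b)^{1/3}\Big\},\qquad v=\min\{1,b+V\}.$$

For example, take $m=2$, $B=T^{3/4}$ and $V=T^{1/4}$. An algorithm told $V$ has loss $\widetilde O(T^{-1/12})$. Any algorithm whose stationary loss is at most $T^{-1/4}$ loses a constant fraction of the optimum on some instance with $\Gamma_b=0$.

**Corollary 4 (The drift term cannot be improved).** *Suppose that an algorithm has loss at most $A\sigma$ on $E_0$, where $A\ge1$. For every $V\ge1$, there is an environment in $\mathcal E(V)$ with $\Gamma_b=0$ and $\mathrm{LP}\le B$ on which*
$$\mathrm{Reg}_T\ge cA^{-1/2}\min\{B,\ m^{1/3}V^{1/3}T^{2/3}\}.$$

**Theorem 5 (Unknown variation).** *For every $r\in[0,1/6]$, Reserve-and-Probe respects the budget on every sample path. On every environment in $\mathcal E(V)$, without being told $V$, it has*
$$\mathcal L\le\widetilde O\Big(r+\sigma+\big(u/\max\{r,b\}\big)^{1/3}\Big).$$

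When $r=0$ and $\mathrm{LP}\le B$, this gives regret $\widetilde O(\sqrt{mB}+m^{1/3}V^{1/3}T^{2/3})+\Gamma_b$. So Corollary 4 is tight up to logarithms when $A$ is polylogarithmic.

## 6 CONCLUSIONS

The allocation gap is not the only cost of a budget that cannot be recovered. A learner must also decide how much to save for learning, and that decision depends on $V$. We determined the resulting price for one resource, up to logarithms.

The separation concerns regret scaled by $\max\{B,\mathrm{LP}\}$. It is consistent with the constant-$b$ result of Anonymous (2026). Our bounds fix the price, but not the whole trade-off: we do not prove that the branch $\sqrt{u/r}$ of Theorem 3 is attained. We also do not treat several resources.

## REFERENCES

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

Anonymous. Non-stationary bandits with knapsacks without variation knowledge. Under review at ICLR 2027, 2026.

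P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65(3), 2018.

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

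Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *FOCS*, 2019.

S. Liu, J. Jiang, and X. Li. Non-stationary bandits with knapsacks. *NeurIPS*, 2022.

A. Slivkins, K. A. Sankararaman, and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

## A THE BASE ROUTINE

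Put $\psi_t(a)=\phi_t(a)+a$. Both $\phi_t$ and $\psi_t$ are nondecreasing. Mixing with the null arm shows that $\phi_t(a)/a$ and $\psi_t(a)/a$ are nonincreasing. For $s,t\in I$, using the round-$s$ optimizer in round $t$ gives
$$\psi_s(a)\le\psi_t(a+V(I))\le(1+V(I)/a)\,\psi_t(a).\tag{2}$$

Let $X_t\in[0,1]$ be adapted with conditional means $m_t$, and let $\varepsilon\in(0,1]$. The process $\exp\big(\sum_t(\pm\varepsilon(X_t-m_t)-\varepsilon^2m_t)\big)$ is a supermartingale for either sign. By Ville's inequality, with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_{t\le j}(X_t-m_t)\Big|\le\varepsilon\sum_{t\le j}m_t+\ell/\varepsilon\quad\text{for all }j.\tag{3}$$

"With high probability" means with failure probability at most $T^{-10}$. We extend the environment past $T$ by repeating its last law. For a routine, $Y_j$ and $S_j$ are its reward and consumption in its first $j$ rounds.

**Lemma 6 (Informed routine).** *There is $L_1=\widetilde O(m)$ with the following property. Let $n\le2T$ and $a,\eta\in(0,1]$ satisfy $\eta^2an\ge L_1$. There is a routine such that, on any $n$ rounds with variation at most $\eta^3a^2n/L_1$, with high probability, for all $j\le n$,*
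$$S_j\le aj+\eta an,\qquad Y_j\ge(1-\eta)\sum_{t\le j}\phi_t(a)-\eta an.$$

*Proof.* For a large constant $C$, set
$$\varepsilon=\frac{\eta}{C\ell},\qquad \Lambda=2m\ell^2,\qquad L_1=2\Lambda(C\ell)^3,\qquad D=\varepsilon an.$$
Then $D\ge\Lambda/\varepsilon$. Restart all statistics in windows of length $\lceil\Lambda/(\varepsilon^2a)\rceil$. There are at most $2\varepsilon D/\Lambda$ windows. If $\delta_t$ is the variation of the window containing $t$, the hypothesis gives $\sum_t\delta_t\le D$.

*The routine.* Suppose that real arm $i$ has $k\ge1$ earlier pulls in the window, with total reward $y$ and total consumption $z$. Put
$$U_{t,i}=\min\{1,(y+\ell/\varepsilon)/k\},\qquad \underline C_{t,i}=(z-\ell/\varepsilon)^+/k.$$
An unpulled real arm has values $1$ and $0$. The null arm has values $0$ and $0$. Draw $i_t$ from a distribution $x_t$ that maximizes
$$U_t^\top x-\lambda_t\big(\underline C_t^\top x-(1+\varepsilon)a\big)^+.$$
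Let $s_t$ be the positive part at $x_t$. Start with $\lambda_1=1$, and set $\lambda_{t+1}=\lambda_t(1+s_t/(2D))$.

*Confidence bounds.* Apply (3) to each arm in each window. With $k'=\max\{k,1\}$,
$$(1-\varepsilon)\mu_{t,i}-\delta_t\le U_{t,i}\le(1+\varepsilon)\mu_{t,i}+2\delta_t+\frac{2\ell}{\varepsilon k'},$$
$$(1-\varepsilon)C_{t,i}-\delta_t-\frac{2\ell}{\varepsilon k'}\le\underline C_{t,i}\le(1+\varepsilon)C_{t,i}+2\delta_t.$$
Over the real pulls of one window, the terms $2\ell/(\varepsilon k')$ sum to at most $\Lambda/\varepsilon$. Over all windows, they sum to at most $2D$. Now apply (3) to $U_{t,i_t}$ and $\underline C_{t,i_t}$ given the past, and to $R_t$ and $Z_t$ given $i_t$. This yields
$$Y_j\ge(1-O(\varepsilon))\sum_{t\le j}U_t^\top x_t-O(D),\qquad S_j\le(1+O(\varepsilon))\sum_{t\le j}\underline C_t^\top x_t+O(D).\tag{4}$$

*Reward.* Comparing $x_t$ with the optimizer of $\phi_t(a)$ gives
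$$U_t^\top x_t\ge(1-\varepsilon)\phi_t(a)-\delta_t+\lambda_t(s_t-2\delta_t).$$
The update gives $\sum_{t\le j}\lambda_ts_t=2D(\lambda_{j+1}-1)$. Since prices never fall, $\sum_{t\le j}2\lambda_t\delta_t\le2D\lambda_{j+1}$. Therefore
$$\sum_{t\le j}U_t^\top x_t\ge(1-\varepsilon)\sum_{t\le j}\phi_t(a)-3D.$$

*Consumption.* If $s_t>0$, mixing with the null arm removes the penalty and lowers $U_t^\top x_t$ by at most $s_t/a$. So $s_t=0$ whenever $\lambda_t>1/a$. Hence every price is at most $2/a$, and $\sum_ts_t\le4D\ln(2/a)\le4D\ell$. It follows that
$$\sum_{t\le j}\underline C_t^\top x_t\le(1+\varepsilon)aj+4D\ell.$$
Insert the last two displays in (4), and take $C$ large. □

**Proof of the upper bound in Theorem 2.** Take
$$\eta=\max\big\{\sqrt{2L_1/B},\ (4L_1V/(bB))^{1/3}\big\}=\widetilde O(\sigma+u^{1/3}).$$
If $\eta>1/4$, use (1). Otherwise Lemma 6 applies with $n=T$ and $a=(1-2\eta)b$. With high probability, consumption is at most $(1-\eta)B$ and reward is at least $(1-3\eta)\Phi-\eta B$. Now (1) gives the claim. □

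**Lemma 7 (Calls).** *There are $L_2=\widetilde O(m)$ and a universal $\kappa\in(0,1]$ with the following property. Let $N\le2T$ and $a,\eta\in(0,1]$ satisfy $\eta^2aN\ge L_2$. There is a routine for any $N$ prescribed rounds that has $S_j\le aj$ on every path. With high probability, for every interval $I$ that contains those rounds and has $V(I)\le\kappa\eta a$,*
$$|Y_j-j\phi_s(a)|\le\tfrac12\eta N\psi_s(a)\qquad\text{for all }j\le N,\ s\in I.$$

*Proof.* Put $\eta'=\kappa\eta$ and $L_2=L_1/\kappa^2$. Play the null arm for $\lceil2\eta'N\rceil$ rounds. Then run Lemma 6 with parameters $(N,a,\eta')$. Switch permanently to the null arm if one more unit of consumption could violate $S_j\le aj$.

The variation is at most $\eta'a\le\eta'^3a^2N/L_1$, so Lemma 6 applies. The idle rounds save at least $2\eta'aN\ge\eta'aN+1$. Thus, on its event, the switch does not occur. By (2), $\phi_t(a)\ge\phi_s(a)-\eta'\psi_s(a)$ for $t\in I$. So
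$$Y_j\ge j\phi_s(a)-O(\eta')N\psi_s(a).$$

For the other direction, $S_j\le aj$ and (3) give $\sum_{t\le j}C_{s,i_t}\le aj+O(\eta')aN$. Apply the monotonicity of $\phi_s(a)/a$ to the empirical distribution of these $j$ pulls. We get
$$\sum_{t\le j}\mu_{s,i_t}\le j\phi_s(a)+O(\eta')N\phi_s(a).$$
Drift and (3) add at most $O(\eta')N\psi_s(a)$ when this sum is replaced by $Y_j$. Take $\kappa$ small. □

## B CALIBRATION, TESTS AND PROBES

We analyze Algorithm 1 without its safety rule. Lemma 11 shows that the rule is inactive on the event defined below. We choose $\theta\ge4L/B$. If $\theta>1/2$, Theorem 5 follows from (1) by playing the null arm. So assume $b_0\ge b/2$. All planned calls then have at most $2T$ rounds.

The definitions give $1\le q\le\min\{1/\gamma,3/b\}$ and $h_0\le W\le w\le n$. Checking $h\ge h_0$ and $h<h_0$ separately gives
$$\tfrac12ae_h\le\eta_ha_h\le ae_h,\qquad p_h\eta_h\le e_n,\qquad he_h\le w,\qquad h/p_h\le w/e_h+W.\tag{5}$$
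In every block, $g+a\le6\hat\psi$.

Call a cell $J$ of scale $h$ *calm* if $V(J)\le\kappa ae_h/2$. Call it *loud* if it is calm and contains a round $s$ with $\phi_s(a)-g>26e_h\hat\psi$. These properties are determined before the cells of the block are marked.

Let $\mathcal G$ be the event that the following hold throughout the run.

1. Every call satisfies Lemma 7 on the rounds it plays.
2. In each block and at each scale, for every $j$, at most $2p_hj+\ell$ of the first $j$ cells are marked.
3. In each block and at each scale, one of the first $\lceil\ell/p_h\rceil$ loud cells is marked, if that many exist.

Item 2 follows from (3). Item 3 fails with conditional probability at most $e^{-\ell}$. A union bound gives $\Pr(\mathcal G)\ge1-1/T$. The rest of Appendices B and C works on $\mathcal G$.

**Lemma 8 (Calibration).** *Let $I$ contain a completed calibration, and let $s\in I$. Then*
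$$\psi_s(a)\le4q\max\{a,V(I)/\kappa\}.$$
*If $V(I)\le\kappa a$, then $\frac23\hat\psi\le\psi_s(a)\le4\hat\psi$.*

*Proof.* Put $d=\max\{a,V(I)/\kappa\}$. Call a run *usable* if its rate is at least $V(I)/\kappa$ and its score is below $1/\gamma$. Only the last run can fail the second condition.

If no run is usable, consider the first run, which has rate $1$. Its failure forces $d\ge1$, so $\psi_s(a)\le2\le4qd$.

Otherwise let $a'$ be the rate of the last usable run. Consecutive rates differ by at most a factor of two, so $a'\le2d$. By Lemma 7, its score is at least $\psi_s(a')/(2a')$. The score is also at most $q$. Hence $\psi_s(a)\le\psi_s(a')\le4qd$.

If $V(I)\le\kappa a$, Lemma 7 applies to every run. A run of rate $a'$ has score at most $\frac32\psi_s(a')/a'\le\frac32\psi_s(a)/a$. Thus $\hat\psi\le\frac32\psi_s(a)$. □

Consider an epoch that completes calibration. Its *last block* is the last one that it begins or waits for. Its *span* runs from the start of the epoch to the planned end of that block.

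**Lemma 9 (No false alarm).** *Suppose that the last block has length $n$ and the span $I$ has $V(I)\le\kappa ae_n/2$. Then the epoch raises no alarm.*

*Proof.* By (5), Lemma 7 applies on $I$ to every call in the epoch. Fix $s\in I$. Lemma 8 gives $\psi_s(a)\in[\frac23\hat\psi,4\hat\psi]$. After a completed block, Lemma 7 gives $g+a\in[\frac12,\frac32]\psi_s(a)$. So T2 does not fire.

During a block of length $n'$, we have $|g-\phi_s(a)|\le4e_{n'}\hat\psi$. In the first block this holds because $g=0$ and $e_{n'}=1$. In later blocks it follows from Lemma 7 for the preceding main call.

For a call of scale $h\le n'$, Lemma 7 and (5) give
$$|Y_j-j\phi_s(a_h)|\le\tfrac12\eta_h(a_h/a)\psi_s(a)N\le2e_h\hat\psi N.$$
Also $|\phi_s(a_h)-\phi_s(a)|\le4e_h\hat\psi$, since either $a_h=a$ or $a_h/a\le e_h$. The three errors give $|Y_j-jg|\le10e_h\hat\psi N$. So T1 does not fire. □

**Lemma 10 (Loss in an epoch).** *Consider an epoch that completes calibration. Let $n,w,W$ belong to its last block, and let $\delta$ be at least the variation of its span. Summing over the rounds of the epoch,*
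$$\sum_t(\phi_t(b_0)-R_t)\le\widetilde O\Big(\hat\psi w+(n\hat\psi)^{2/3}(qh_0\delta)^{1/3}+qh_0\delta+\min\{1,q\delta\}W\Big).\tag{6}$$

*Proof.* We have $\phi_t(b_0)\le\phi_t(a)$. By Lemma 8, on the span,
$$\phi_t(a)\le\bar\phi:=\min\{1,4\hat\psi+4q\delta/\kappa\}.$$
Calibration and waiting take $\widetilde O(W)$ rounds, so they cost $\widetilde O(\bar\phi W)$. This fits within (6), because $\bar\phi W\lesssim\hat\psi w+\min\{1,q\delta\}W$.

There are at most $K$ blocks, and the right side of (6) increases with $n$. So it suffices to treat one block. Write $\phi_t(a)-R_t=(g-R_t)+x_t$, where $x_t=\phi_t(a)-g$.

*Shortfall from the reference.* For a call of scale $h$ with $N$ planned rounds, the sum of $g-R_t$ is at most $6\hat\psi N$. By T1, it is also at most $10e_h\hat\psi N+1$. Since $e_h\hat\psi N\ge1$, the sum is at most $11\eta_h\hat\psi N$.

The main call therefore contributes $O(\hat\psi w)$. By item 2 and (5), the probes at scale $h$ contribute at most
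$$(2p_hn/h+\ell)\cdot11\eta_h\hat\psi h\lesssim\ell\hat\psi w.$$

*A marked loud cell ends the block.* Let $s$ be the round that makes the cell loud, and suppose that its probe is completed. Lemma 7 applies by (5). Since $\phi_s(a_h)\ge\phi_s(a)=g+x_s$,
$$\frac{Y_N}{N}-g\ge\frac{x_s}2-\frac{\eta_hg+\eta_ha_h}2\ge\frac{x_s}2-3e_h\hat\psi>10e_h\hat\psi.$$
So T1 fires. By item 3, the block reaches at most $\lceil\ell/p_h\rceil$ loud cells of scale $h$.

*Excess over the reference.* Rounds with $x_t\le26e_n\hat\psi$ contribute at most $26\hat\psi w$. Assign every other round to the least scale $h$ with $x_t>26e_h\hat\psi$. This scale is not $L$, because $e_L\hat\psi\ge ah_0/L\ge1$. Hence
$$x_t\le\min\{26e_{h/2}\hat\psi,\bar\phi\}\le\min\{52e_h\hat\psi,\bar\phi\}.$$
The scale-$h$ cell containing $t$ is either loud or not calm.

By (5), the loud cells that are reached contain $O(\ell(w/e_h+W))$ rounds. They contribute $O(\ell(\hat\psi w+\bar\phi W))$.

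At most $\min\{n/h,\,2\delta/(\kappa ae_h)\}$ cells are not calm. They contribute $O(\hat\psi\min\{ne_h,h\delta/a\})$. For $h<h_0$, this is $O(qh_0\delta)$. For $h\ge h_0$, use $\min\{x,y\}\le x^{2/3}y^{1/3}$ and $he_h^2=h_0$ to get $O((n\hat\psi)^{2/3}(qh_0\delta)^{1/3})$. Summing over scales proves (6). □

## C BUDGET AND RATE ASSEMBLY

For an epoch, let $G$ be its reward plus $b$ times its length. If it completes calibration and its last block has length $n$, then
$$n\hat\psi\lesssim G.\tag{7}$$

To see this, first let $n=h_0$. If $q\ge2$, the run with the largest score earned at least $(q-1)L\ge\hat\psi h_0/4$. If $q<2$, then $a=b_0$, so $\hat\psi h_0\le2bh_0\le2G$.

Now let $n>h_0$. The preceding block passed T2, and $a\le\max\{b,\hat\psi/6\}$. So its main call had average reward $g$ with $g+b\ge\hat\psi/6$. That call had at least $n/4$ rounds, which proves (7).

There are at most $K$ stages. Hence at most $K$ epochs are cut, and all others end with an alarm.

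**Lemma 11 (Budget).** *Total consumption is at most $b_0T+\widetilde O(rB+L)$, with a hidden factor independent of $b_0\in[b/2,b]$. Hence some choice of $\theta=\widetilde O(r+L/B)$ makes it at most $B-1$.*

*Proof.* Calls with rate $a$ consume at most $a$ per round. Each probe of scale $h<h_0$ consumes at most $L/K$. By item 2, at most $2j/W+2+\ell$ such probes per scale begin in the first $j$ rounds of a block. Over all scales they consume at most $L(j/W+\ell)$.

Recall that $L\le ah_0\le aW$. If $W=h_0/(\gamma q)$, then $Lj/W\le\gamma\hat\psi j$. If $W=w$, then $Lj/W\le ah_0n/w=aW$. So the first $j$ rounds of a block consume at most
$$(a+\gamma\hat\psi)j+(\ell+1)aW.$$
Calibration consumes at most $KL\le KaW$.

At rate $a$, the waiting rounds pay for both additive terms. An epoch therefore consumes at most $a+\gamma\hat\psi$ times its length, plus $KL$ if it is cut. An epoch cut during calibration consumes at most $KL$.

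Now $a+\gamma\hat\psi\le b_0+2\gamma\hat\psi$, and the length of an epoch is $\widetilde O(n)$. By (7), its consumption above rate $b_0$ is $\widetilde O(\gamma G)$, apart from the term $KL$. In stage $k$, the values $G$ sum to at most $2^kB+1+B$. Each stage thus adds $\widetilde O(rB+L)$. □

**Proof of Theorem 5.** The safety rule gives feasibility on every path. It is inactive on $\mathcal G$ by Lemma 11. We bound $\Phi$ minus the reward on $\mathcal G$, and may assume that the reward is below $\Phi$. Put
$$\nu=M/B,\qquad \beta=\max\{r,b\},\qquad z=\Big(\frac{LV}{\beta bB}\Big)^{1/3}=\widetilde O\big((u/\beta)^{1/3}\big).$$
By (1), we may assume $z\le1$. Every stage reached has $2^k\le2\nu$. Consequently,
$$q\le3\nu/\beta,\qquad h_0\le4L/b,\qquad \sum G\le2M.$$
Here and below, unindexed sums are over epochs.

*Variation is charged only a few times.* For an epoch that ends with an alarm, let $\delta$ be the variation of its span. Its span is at most three times its length. Epochs are disjoint, so a given round lies in $O(1)$ such spans for each dyadic range of epoch lengths. For a cut epoch, take $\delta=V$. It follows that $\sum\delta=\widetilde O(V)$.

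*The middle terms of (6).* The bounds above give
$$\sum qh_0\delta=\widetilde O\big(\nu LV/(\beta b)\big)=\widetilde O(Mz^3).$$
By (7) and Hölder's inequality,
$$\sum(n\hat\psi)^{2/3}(qh_0\delta)^{1/3}=\widetilde O(Mz).$$

*The last term.* If $r\ge b$, then $\min\{1,q\delta\}W\le\delta h_0/\gamma\le2\nu\delta h_0/r$. These terms sum to $\widetilde O(Mz^3)$. If $r<b$, then
$$\min\{1,q\delta\}W\le\sqrt{q\delta}\,w=\sqrt{\delta\,n\hat\psi\,h_0/a}\lesssim\sqrt{\delta GL}/b.$$
By Cauchy–Schwarz, these terms sum to $\widetilde O(\sqrt{VML}/b)\le\widetilde O(Mz^{3/2})$.

*The first term.* If $\delta>\kappa ae_n/2$, then $\hat\psi w\lesssim(n\hat\psi)^{2/3}(qh_0\delta)^{1/3}$, which is already bounded. By Lemma 9, this covers every epoch that ends with an alarm.

Any remaining epoch is cut and has $V\le\kappa a$. Choose a round $s$ with $\phi_s(b)\le\Phi/T\le\nu b$. Lemma 8 on the whole horizon gives $q\le\frac32\psi_s(a)/a\le6\nu$. Thus
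$$\hat\psi w=\sqrt{n\hat\psi\cdot q\cdot ah_0}\lesssim\sqrt{M\nu L}=M\sqrt{L/B}.$$

*Epochs cut during calibration.* Each lasts at most $8L/b$ rounds. By (2) with the same $s$, every round has $\phi_t(b_0)\le2\nu(b+V)$. Each such epoch therefore loses
$$O\big(\nu L(1+V/b)\big)\le O\big(M(L/B+z^3)\big).$$

Finally, $\sum_t\phi_t(b_0)\ge(1-\theta)\Phi$. So, on $\mathcal G$, the reward is at least $\Phi-\widetilde O(M(r+\sigma+z))$. The complement of $\mathcal G$ adds at most $1/T$ to the loss. Apply (1). □

## D LOWER BOUNDS

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

**Lemma 12 (One phase).** *In a phase of $h$ rounds, a uniformly random real arm has independent $\mathrm{Ber}(p')$ outcomes. The other real arms have independent $\mathrm{Ber}(p)$ outcomes. Nothing else observed, including the past, depends on that arm. If $h=1$ or $h\,\mathrm{kl}(p,p')\le m/8$, its expected number of pulls in the phase is at most $3h/4$.*

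*Proof.* For $h=1$, the expectation is at most $1/m$. Otherwise let $N_i$ count the pulls of arm $i$. Let $\mathbb E_i$ refer to special arm $i$, and $\mathbb E_0$ to all real arms having mean $p$. The chain rule and Pinsker's inequality give
$$\mathbb E_iN_i\le\mathbb E_0N_i+h\sqrt{\mathbb E_0N_i\cdot\mathrm{kl}(p,p')/2}.$$
Averaging over $i$ gives at most $h/m+h\sqrt{h\,\mathrm{kl}(p,p')/(2m)}\le3h/4$. □

**Proof of the lower bound in Theorem 2.** Put
$$\varepsilon=\min\big\{1,\max\{\sigma/\sqrt{32},\,(u/32)^{1/3}\}\big\}.$$
All consumptions are zero. Use phases of length $h=\lceil m/(32\varepsilon^2b)\rceil$, with a possibly shorter last phase. In each phase, an independently chosen arm has $\mathrm{Ber}(b)$ rewards. The other real arms have $\mathrm{Ber}(b(1-\varepsilon))$ rewards.

If $\varepsilon\le\sigma/\sqrt{32}$, there is only one phase. Otherwise $\varepsilon^3\le u/32$, and the variation is at most $\varepsilon bT/h\le V$. In both cases $\mathrm{OPT}=\Phi=\mathrm{LP}=B$.

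The relative entropy is at most $2\varepsilon^2b$, so Lemma 12 applies. The average regret is at least $\varepsilon B/4$. Some fixed sequence of special arms attains this average. □

**Proof of Theorem 3.** Let $F=\min\{1,\sqrt{u/r},(vu/b)^{1/3}\}$ and $\varepsilon=F/1000$. If $\varepsilon<6r$, then $F^3\le6000r\cdot u/r=6000u$. Thus $F\lesssim\min\{1,u^{1/3}\}$, and the lower bound in Theorem 2 suffices. So assume $\varepsilon\ge6r$.

*The second world.* Set
$$n=\lceil\max\{B/v,\ 6rT/\varepsilon\}\rceil\le T.$$
Since $r\ge\sigma$ and $bn\le B$,
$$\varepsilon bn\ge6rB,\qquad \varepsilon^2bn=\frac{(\varepsilon bn)^2}{bn}\ge36m.\tag{8}$$

The first $T-n$ rounds are those of $E_0$. In the last $n$ rounds, called the tail, every real arm earns exactly $B/(2n)\le1/2$. Divide the tail into phases of length $h=\lceil m/(2400\varepsilon^2b)\rceil$, with a possibly shorter last phase.

In each phase, choose a cheap arm uniformly and independently. Its consumption is $\mathrm{Ber}(p')$, with $p'=b(1-\varepsilon)$. The other real arms consume $\mathrm{Ber}(p)$, with $p=b(1+7\varepsilon)$.

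In every round, some arm has the largest reward and mean consumption at most $b$. Hence
$$\mathrm{LP}=\Phi=(T-n)b/2+B/2\le B.$$
So $\Gamma_b=0$ and $M=B$.

*Its variation.* The reward changes once, by at most $(v-b)/2\le V/2$. By (8), the consumption variation is at most
$$7\varepsilon b+\frac{8\varepsilon bn}{h}\le\frac{20000\,\varepsilon^3b^2n}{m}\le40000\,V\max\Big\{\frac{\varepsilon^3b}{vu},\ \frac{6\varepsilon^2r}{u}\Big\}\le\frac V2.$$
Thus every choice of cheap arms gives an environment in $\mathcal E(V)$.

*The planner loses few rounds.* Let it pull a real arm in every early round and the cheap arm throughout the tail. It enters the tail with budget $bn$. Let $S$ be its tail consumption if it were never stopped. Then $\mathbb ES=bn-\varepsilon bn$ and $\mathrm{Var}\,S\le bn$. The inequality $(y-d)^+\le y^2/(4d)$, with $y=S-\mathbb ES$ and $d=\varepsilon bn$, gives
$$\mathbb E(S-bn)^+\le\frac1{4\varepsilon}.$$

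All consumption after the crossing pull counts toward $(S-bn)^+$. Each such round has conditional mean consumption $p'$. So the expected number of unrewarded tail rounds is at most
$$1+\frac1{4\varepsilon p'}\le\frac1{\varepsilon b}\le\frac{\varepsilon n}6,\tag{9}$$
where the last step uses (8).

*The learner has saved little.* On $E_0$, we have $\Gamma_b=0$ and $M=B$, and each null pull costs exactly $b/2$ in regret. A loss of at most $r$ therefore implies that $b$ times the expected number of null pulls is at most $2rB$. The two worlds agree before the tail. So the learner's expected budget on entering the tail is at most $bn+2rB$.

*The learner loses many rounds.* Treat rounds after stopping as null pulls. Let $N$ count real pulls in the tail, including a crossing pull. Let $N^*$ count those on the cheap arm. Expectations now include the choice of cheap arms.

Since $\mathrm{kl}(p,p')\le150\varepsilon^2b$, Lemma 12 applies in every phase and gives $\mathbb EN^*\le3n/4$. The expected tail consumption satisfies
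$$b(1+7\varepsilon)\,\mathbb EN-8\varepsilon b\,\mathbb EN^*\le bn+2rB+1\le bn+\varepsilon bn/2.$$
The last step uses (8) and $rB\ge1$. Therefore $(1+7\varepsilon)\mathbb EN\le(1+6.5\varepsilon)n$, and
$$n-\mathbb EN\ge\frac{\varepsilon n}{2(1+7\varepsilon)}\ge\frac{\varepsilon n}3.$$

Before the tail, the learner earns no more than the planner. Comparing with (9), its average regret is at least
$$\frac B{2n}\cdot\frac{\varepsilon n}6=\frac{FB}{12000}.$$
Fix a sequence of cheap arms on which the regret is at least this average. □

**Proof of Corollary 4.** Apply Theorem 3 with $r=A\sigma$. Since $V\ge1$, we have $v=1$ and $u/b\ge\sigma^2/b^2$. Hence $u/\sigma\ge(u/b)^{1/2}$, and
$$\sqrt{u/r}\ge A^{-1/2}(u/b)^{1/4}\ge A^{-1/2}\min\{1,(u/b)^{1/3}\}.$$
Multiply the resulting loss bound by $M=B$, and use $B(u/b)^{1/3}=m^{1/3}V^{1/3}T^{2/3}$. □

## E THE PRICE

**Proof of Theorem 1.** By Theorem 2, we may replace $\mathcal L^*(V)$ by $\min\{1,\sigma+u^{1/3}\}$, at the cost of logarithms. Note that $(B/m)^{1/8}=\sigma^{-1/4}$.

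*Upper bound.* With $r=0$, Theorem 5 gives loss $\widetilde O(b^{-1/3}(\sigma+u^{1/3}))$. With $r=\sigma^{3/4}/6$, it gives loss $\widetilde O(\sigma^{-1/4}(\sigma+u^{1/3}))$. The better choice depends only on $T$, $B$ and $m$. The cap at $1$ is handled by (1).

*Lower bound.* Suppose that one algorithm has loss at most $P\min\{1,\sigma+u^{1/3}\}$ on $\mathcal E(V)$ for every $V$, where $P\ge1$. Its loss on $E_0$ is then at most $r=P\sigma$. If $r\ge1$, then $P\ge\sigma^{-1/4}$ and we are done.

Otherwise choose $V$ so that $u=\max\{r,b\}$. Then $u/r\ge1$. We also have $vu/b\ge1$. This is immediate if $v=1$. If $v<1$, then $vu/b\ge Vu/b=u^2/\sigma^2\ge1$.

Theorem 3 now gives an environment with loss at least $c$. Since $\sigma\le u\le1$,
$$c\le2P\max\{P\sigma,b\}^{1/3}.$$
Thus $P\gtrsim b^{-1/3}$ or $P\gtrsim\sigma^{-1/4}$. □
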